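# On the Optimality of Leaf Selection in ID3

Claude

*Autonomous unpublished manuscript*

## Abstract

All variants of ID3 split a given leaf on the same variable. They differ only in which leaf they split next. Brutzkus, Daniely and Malach (2019) found empirically that this choice matters, and that the TopDown variant is much better than BestFirst. We ask whether some other choice, even one made with hindsight, can be much better than TopDown. For monotone targets under product distributions we show that it cannot, except at a few scales of tree size. If $\tilde\epsilon_t$ is the excess error of TopDown over the best pruning of the full ID3 tree, both of size $t$, then $\sum_t\tilde\epsilon_t^2/t\le\ln2$. We also determine how many times more nodes TopDown needs in order to approach a pruning of error $\alpha$. The factor is $\Theta(\log(1/\alpha))$ for entropy, $\Theta(\alpha^{-1/2})$ for the Kearns–Mansour criterion and $\Theta(1/\alpha)$ for the Gini index, and no impurity function improves on the order attained by entropy. Finally, for halfspaces under the uniform distribution we compare with all trees of the same size. There the worst-case mean iteration statistical consistency (MIC) is $\Theta(1/\sqrt{\log t})$ for TopDown and $\Omega(1)$ for BestFirst.

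## 1 Introduction

ID3 (Quinlan, 1986) and related algorithms such as CART (Breiman et al., 1984) grow a decision tree one node at a time. Each step involves two decisions: which leaf to split, and which variable to put there. The second is made by maximizing the decrease of an impurity function. The first is irrelevant if the tree is grown to completion, but under a size limit it determines where the nodes are spent.

Brutzkus et al. (2019) introduced MIC, which compares the tree held after $t$ steps with the best tree of size $t$. They used it to distinguish two algorithms that differ only in the first decision. TopDown weights the gain of a leaf by the probability of reaching it, and BestFirst does not. TopDown was clearly better in their experiments. However, TopDown also looks just one split ahead, so it may neglect a leaf of small gain that has valuable splits below it. This is the traditional reason for growing a large tree and then pruning it.

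In this work we ask how far TopDown is from the best possible rule for selecting leaves. The best rule for size $t$ outputs the best pruning of size $t$ of the full ID3 tree. Thus we are also asking how much pruning can gain over stopping TopDown early.

We give three answers. First, for every monotone target under every product distribution, the gaps between TopDown and the best pruning of equal size satisfy $\sum_t\tilde\epsilon_t^2/t\le\ln 2$ (Theorem 5.1). Moreover, $t/\delta^2$ steps of TopDown always come within $\delta$ of the best pruning of size $t$. These bounds do not depend on the dimension, the biases of the variables or the depth of the pruning.

Second, we determine the worst-case size overhead of TopDown, up to absolute constants, for a class of impurity functions that contains the three standard ones (Theorem 6.1). Entropy turns out to be optimal among all impurity functions. This differs from the boosting analysis of Kearns and Mansour (1999), whose best bound is for the criterion $\sqrt{q(1-q)}$.

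Third, for halfspaces under the uniform distribution, the best pruning of each size is an optimal tree. We find the worst-case order of the MIC of TopDown on this class, and prove that the MIC of BestFirst can stay bounded away from zero (Theorem 7.1).

## 2 Related Work

The closest work is that of Brutzkus et al. (2019). They prove that TopDown has zero MIC for conjunctions under product distributions and for two-term read-once DNFs under the uniform distribution. Fiat and Pechyony (2004) show that, under the uniform distribution, the complete ID3 tree of a read-once DNF or a halfspace has minimal size. Their result concerns exact representation, while our result on halfspaces concerns every size.

For general monotone targets under the uniform distribution, Blanc et al. (2020b) show that TopDown comes within $\delta$ of the best tree of size $t$ after $t^{O((\log t)/\delta^2)}$ steps, and that $t^{\tilde\Omega(\log t)}$ steps can be necessary. See Blanc et al. (2020a) for the realizable case, and Soltani Moakhar et al. (2026) for influence-based splitting under product distributions. These analyses charge both decisions together. To our knowledge, they also give the best previous general bounds for TopDown against prunings. We replace the quasi-polynomial dependence on $t$ by a linear one for that benchmark. It follows that their superpolynomial loss is due to the choice of variables. Like these works, we rely on the inequality of O'Donnell et al. (2005).

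Competing with the best subtree of a fixed tree is a classical problem in adaptive approximation. Binev and DeVore (2004) solve it with a priority that depends on the errors of all ancestors of a leaf. The version of Binev (2018) achieves, with $N$ nodes, at most $(N+1)/(N-t+1)$ times the error of the best subtree with $t$ nodes. This rule needs no monotonicity, and its overhead is smaller than ours. It is a different algorithm from TopDown, and our optimality claim for entropy is a claim about impurity functions. From that analysis we borrow the idea of charging the splits made outside the competing tree to its leaves.

Early stopping has also been studied statistically. Miftachov and Reiß (2025) compare a data-driven stopping time with the best one along the same sequence of trees. Xu et al. (2026) obtain locally adaptive rates for stopping by minimum impurity decrease, under structural assumptions.

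## 3 Preliminaries

**Distributional Assumptions:** Let $\mathcal D$ be a distribution of pairs $(x,y)\in\{0,1\}^n\times\{0,1\}$ in which the $x_i\sim\mathrm{Bernoulli}(p_i)$ are independent and $0<p_i<1$. Put $\eta(x)=\mathbb P[y=1\mid x]$. We call $\mathcal D$ *monotone* if $\eta$ is non-decreasing or non-increasing in each coordinate. Read-once DNFs, halfspaces and logistic models are examples. Conditioning on a partial assignment preserves these assumptions. As in Brutzkus et al. (2019), algorithms have access to exact probabilities.

**Decision Trees:** The size $|T|$ of a tree is its number of internal nodes, and no variable repeats on a path. A node $v$ is reached with probability $p(v)$, and $q(v)$ is the conditional probability that $y=1$. Its children are $v_0,v_1$, and $\tau(v)=p(v_1)/p(v)$. A leaf is labeled $1$ if $q\ge1/2$ and $0$ otherwise. With $C(q)=\min(q,1-q)$, the error of $T$ is $E(T)=\sum_l p(l)C(q(l))$, where $l$ ranges over the leaves. Splitting a leaf never increases the error.

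**Impurity Functions:** An *impurity function* is a continuous $G:[0,1]\to\mathbb R$ with $G(0)=0$ and $G(q)=G(1-q)$, such that $w=-G''$ is continuous and positive on $(0,1)$. We write $G(T)=\sum_l p(l)G(q(l))$. Except in Section 6, $G$ is the entropy $H$ in natural logarithms, for which $w(q)=1/(q(1-q))$.

The *gain* of a split at $v$ is $G(q)-(1-\tau)G(q_0)-\tau G(q_1)$, where $q=q(v)$, $q_b=q(v_b)$ and $\tau=\tau(v)$. For $0<q<1$, Taylor's formula shows that it equals
$$
(1-\tau)D(q_0,q)+\tau D(q_1,q),\qquad D(r,q)=\int_q^r(r-z)w(z)\,dz. \tag{1}
$$
The absolute covariance at $v$ between $y$ and the splitting variable is
$$
c=\tau(1-\tau)|q_1-q_0|=\tau|q_1-q|=(1-\tau)|q_0-q|. \tag{2}
$$

**Algorithm:** Let $g(v)$ be the largest gain of a variable at $v$, and let $W(v)=p(v)g(v)$. The *full tree* is obtained by splitting every node on a variable of largest gain until no variables remain. A *pruning* is a subtree of the full tree with the same root, in which every node keeps both children or neither.

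A variant of ID3 starts from the root and repeatedly expands one leaf as in the full tree. TopDown (Kearns and Mansour, 1999) selects a leaf maximizing $W$. BestFirst (Shi, 2007) selects a leaf maximizing $g$. All ties are broken arbitrarily. Let $T_t$ be the tree of TopDown after $t$ steps, and put
$$\theta_t=G(T_t)-G(T_{t+1}).$$
Then $W(v)\le\theta_t$ for every leaf $v$ of $T_t$ that can be split. Once the full tree is reached, $T_t$ stays fixed and $\theta_t=0$.

## 4 MIC Relative to the Best Pruning

Let $OPT(t)$ be the least error of a tree of size at most $t$. Brutzkus et al. (2019) define the MIC constants and the MIC of TopDown by
$$\epsilon_t=E(T_t)-OPT(t),\qquad m(t^*)=\frac1{t^*}\sum_{t=1}^{t^*}\epsilon_t,$$
and likewise for other algorithms. We isolate the part of this loss that leaf selection can affect.

**Definition 4.1.** Let $PR(t)$ be the least error of a pruning of size at most $t$. The *relative MIC constants* and the *relative MIC* are
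$$\tilde\epsilon_t=E(T_t)-PR(t),\qquad \tilde m(t^*)=\frac1{t^*}\sum_{t=1}^{t^*}\tilde\epsilon_t.$$

Thus $\epsilon_t=\tilde\epsilon_t+(PR(t)-OPT(t))$. Both terms are nonnegative, and the second is common to all variants of ID3. No variant can improve on the MIC of TopDown by more than $\tilde m(t^*)$, even if it inspects the full tree and prunes it separately for each size.

Some assumption on the target is needed to bound the relative MIC. The next proposition is proved in Appendix A.

**Proposition 4.2.** For every $k\ge2$ there is a non-monotone target under the uniform distribution with $\tilde\epsilon_t\ge1/8$ for all $4\le t\le2^k$.

## 5 Monotone Targets and Product Distributions

In this section we show that monotonicity rules out such behavior.

### 5.1 Setup and Additional Notations

Let $\mathcal D$ be monotone. Write $q=\mathbb P[y=1]$ and $c_i=|\mathrm{Cov}(x_i,y)|$, and let $g$ be the largest gain at the root. For a tree $S$, let $\delta(S)=C(q)-E(S)$ be its *error reduction*. The variable at an internal node $u$ is $x_{i(u)}$, so $\tau(u)=p_{i(u)}$. Sums over $u$ range over the internal nodes of $S$.

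### 5.2 Main Result

**Theorem 5.1.** For every monotone $\mathcal D$ and all $N\ge0$, $t\ge1$,
$$E(T_N)\le PR(t)+\sqrt{t\,\theta_N}. \tag{3}$$
Consequently,
$$
\sum_{t\ge1}\frac{\tilde\epsilon_t^{\,2}}t\le\ln2,\qquad
\sum_{t\ge1}\frac{\tilde m(t)^2}{t+1}\le\ln2,\qquad
E(T_N)\le PR(t)+\sqrt{\frac{t\ln2}{N+1}}.
$$

The sizes at which some variant of ID3 beats TopDown by $\delta$ therefore have $\sum 1/t\le(\ln2)/\delta^2$. On a logarithmic scale, they occupy at most $1/\delta^2$ doublings. Also, TopDown computes $\theta_N$ anyway, so (3) certifies during the run how much pruning could still gain.

The proof has three steps. We bound the error reduction of any tree by covariances at its root (Lemma 5.2). We deduce that a small gain can only conceal a large error reduction if the concealed subtree is large (Lemma 5.3). Finally, the subtrees of a pruning that hang below different leaves of $T_N$ share one size budget (Lemma 5.4).

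The first lemma is a form of the two-function inequality of O'Donnell et al. (2005); see also Jain and Zhang (2011). Appendix B contains a short proof.

**Lemma 5.2.** Every tree $S$ satisfies $\delta(S)\le2\sum_u p(u)c_{i(u)}$.

**Lemma 5.3.** Every tree $S$ satisfies $\delta(S)^2\le|S|\,g$.

*Proof.* Two independent examples separate at $u$ with probability $2p(u)^2\tau(u)(1-\tau(u))$, and they separate at most once. By Cauchy–Schwarz,
$$\sum_u p(u)\sqrt{\tau(u)(1-\tau(u))}\le\sqrt{|S|/2}. \tag{4}$$
For entropy $w\ge4$, so $D(r,q)\ge2(r-q)^2$. Then (1) and (2) give
$$c_i^2\le p_i(1-p_i)\,g/2. \tag{5}$$
Substitute (5) into Lemma 5.2 and apply (4). ∎

**Lemma 5.4.** Let $T,S$ be prunings, and let $v$ range over the leaves of $T$ that are internal in $S$. Let $s_v$ be the size of the subtree of $S$ rooted at $v$, and $\delta_v$ its error reduction conditioned on reaching $v$. Then
$$\sum_v s_v\le|S|,\qquad E(T)-E(S)\le\sum_v p(v)\delta_v.$$

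*Proof.* These subtrees are disjoint. Attaching them to $T$ gives a tree of error $E(T)-\sum_vp(v)\delta_v$. This tree contains $S$, so its error is at most $E(S)$. ∎

*Proof of Theorem 5.1.* Let $S$ attain $PR(t)$. Apply Lemma 5.4 with $T=T_N$, and Lemma 5.3 at each $v$:
$$
E(T_N)-PR(t)\le\sum_v\sqrt{p(v)\,s_v\,W(v)}
\le\Big(\theta_N\sum_vp(v)\sum_vs_v\Big)^{1/2}\le\sqrt{t\theta_N}.
$$
The $\theta_j$ telescope, so $\sum_{j\ge0}\theta_j\le\ln2$. Taking $N=t$ in (3) gives the first consequence. By Jensen's inequality,
$$
\sum_{t\ge1}\frac{\tilde m(t)^2}{t+1}\le\sum_{t\ge1}\frac1{t(t+1)}\sum_{j\le t}\tilde\epsilon_j^{\,2}=\sum_{j\ge1}\frac{\tilde\epsilon_j^{\,2}}j,
$$
which gives the second. For the third, some $0\le j\le N$ has $\theta_j\le(\ln2)/(N+1)$, and $E(T_N)\le E(T_j)$. ∎

Appendix B extends the theorem to threshold splits on independent continuous features.

## 6 General Impurity Functions and Small Errors

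An additive guarantee says little when the best pruning already has small error. We now ask for a multiplicative guarantee, and here the impurity functions behave very differently.

### 6.1 Setup and Additional Notations

Fix an impurity function $G$, which is used both for the full tree and for TopDown. The *overhead* $K_G(\alpha,\gamma)$ is the infimum of all $K\ge1$ such that, for every monotone $\mathcal D$ and every $t\ge1$,
$$PR(t)\le\alpha\quad\Longrightarrow\quad E(T_N)\le(1+\gamma)\alpha\ \text{ for all }N\ge Kt.$$

We call $G$ *regular* if $w(q)$ is non-increasing and $q^{3/2}w(q)$ is non-decreasing on $(0,1/2]$. Define
$$\mu=\min_{\alpha\le q\le1/2}q\,w(q),\qquad \kappa_G(\alpha)=\frac{G(\alpha)}{\alpha\mu}.$$
Throughout this section $0<\alpha\le2^{-10}$ and $0<\gamma\le1/32$. Since $G(\alpha)/\alpha\ge G'(\alpha)=\int_\alpha^{1/2}w\ge\mu\ln(1/(2\alpha))$, we have $\kappa_G(\alpha)\ge1$.

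### 6.2 Main Result

**Theorem 6.1.** The following hold with absolute implied constants.

1. If $G$ is regular, then $K_G(\alpha,\gamma)=\Theta(\kappa_G(\alpha)/\gamma^2)$.
2. For every impurity function, $K_G(\alpha,\gamma)=\Omega(\log(1/\alpha)/\gamma^2)$.

The lower bounds hold even if $y$ is required to be a function of $x$.

The three standard criteria are regular, and the theorem gives the following values.

| Criterion | $G(q)$ | $w(q)$ | Order of $K_G(\alpha,\gamma)$ |
|---|---|---|---|
| Entropy | $H(q)$ | $(q(1-q))^{-1}$ | $\gamma^{-2}\log(1/\alpha)$ |
| Kearns–Mansour | $\sqrt{q(1-q)}$ | $\frac14(q(1-q))^{-3/2}$ | $\gamma^{-2}\alpha^{-1/2}$ |
| Gini | $q(1-q)$ | $2$ | $\gamma^{-2}\alpha^{-1}$ |

The two factors of $\kappa_G$ correspond to two ways of wasting nodes. If $G(\alpha)/\alpha$ is large, TopDown overvalues splits in nearly pure regions that change no prediction. If $\mu$ is small, it undervalues some splits that lead to better predictions. The Kearns–Mansour criterion has the first defect and the Gini index has the second.

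We first prove the upper bound (Proposition 6.3). Both lower bounds then come from one construction (Proposition 6.4). We need the following version of Lemma 5.3, which is proved in Appendix C.

**Lemma 6.2.** If $G$ is regular, $\mathcal D$ is monotone and $0<q<1$, then every tree $S$ satisfies $\delta(S)^2\le128\,|S|\,g/w(q)$.

**Proposition 6.3.** If $G$ is regular, then $K_G(\alpha,\gamma)\le1+384\,\kappa_G(\alpha)/\gamma^2$.

*Proof.* Let $S$ be a pruning with $|S|\le t$ and $E(S)\le\alpha$. Suppose that $N>t$ and $E(T_N)>(1+\gamma)\alpha$. In particular, $T_N$ is not the full tree.

By symmetry and concavity, $G(S)\le G(E(S))\le G(\alpha)$. At least $N-t$ of the first $N$ splits occur at nodes that are not internal in $S$. These nodes lie at or below the leaves of $S$, so their weighted gains sum to at most $G(S)$. Hence some $j<N$ has $\theta_j\le G(\alpha)/(N-t)$.

Put $\Delta=E(T_j)-E(S)$, so that $\Delta>\gamma\alpha$. The definition of $\mu$ and the monotonicity of $w$ give $1/w(q)\le(C(q)+\alpha)/\mu$ for all $0<q<1$. Apply Lemmas 5.4 and 6.2, omitting leaves with $q(v)\in\{0,1\}$, for which $\delta_v=0$. By Cauchy–Schwarz,
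$$
\Delta^2\le128\,t\,\theta_j\sum_v\frac{p(v)}{w(q(v))}
\le\frac{128\,t\,\kappa_G(\alpha)\,\alpha}{N-t}\,\big(E(T_j)+\alpha\big).
$$
Now $E(T_j)+\alpha\le\Delta+2\alpha\le3\Delta/\gamma$. Dividing by $\Delta$ and using $\Delta>\gamma\alpha$ gives $N-t<384\,t\,\kappa_G(\alpha)/\gamma^2$. ∎

**Proposition 6.4.** Let $G$ be any impurity function and let $4\alpha\le q\le1/8$. Put
$$U=\int_\alpha^{1/8}w(z)\,dz,\qquad V=\int_q^{(1+32\gamma)q}w(z)\,dz.$$
Then $K_G(\alpha,\gamma)\ge U/(2^{12}\gamma V)$, even if $y$ is required to be a function of $x$.

In the construction, one side of the root carries a noisy read-once DNF whose terms have two variables. Evaluating it reduces the error, but its first split has small gain. The other side offers a long path of splits that have larger weighted gain and change no prediction. Appendix C gives the details.

*Proof of Theorem 6.1.* We start with part 2. The interval $[4\alpha,1/8]$ contains
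$$\Big\lfloor\frac{\ln(1/(32\alpha))}{32\gamma}\Big\rfloor\ge\frac{\ln(1/\alpha)}{128\gamma}$$
consecutive intervals of the form $[q,(1+32\gamma)q]$. One of them has $V\le128\gamma U/\ln(1/\alpha)$. Proposition 6.4 then gives $K_G\ge2^{-19}\ln(1/\alpha)/\gamma^2$.

For part 1, only the lower bound remains. Let $q$ minimize $zw(z)$ on $[4\alpha,1/8]$. Regularity gives $4\alpha w(4\alpha)\le4zw(z)$ on $[\alpha,4\alpha]$, and $\frac18w(\frac18)\le2zw(z)$ on $[\frac18,\frac12]$. Thus $qw(q)\le4\mu$ and $V\le128\gamma\mu$. Integration by parts and regularity also give
$$
\frac{G(\alpha)}\alpha=\int_\alpha^{1/2}w(z)\,dz+\frac1\alpha\int_0^\alpha zw(z)\,dz\le5U+2\alpha w(\alpha)\le11U.
$$
The last step uses $U\ge\alpha w(2\alpha)\ge\alpha w(\alpha)/3$. Proposition 6.4 now gives $K_G\ge\kappa_G(\alpha)/(11\cdot2^{19}\gamma^2)$. ∎

For fixed $\alpha$, the factor $\gamma^{-2}$ shows that the rate $\sqrt{t/N}$ in Theorem 5.1 is optimal. The construction also shows that the summability in that theorem cannot be replaced by a uniform bound $\tilde m(t)=o(1)$ (Remark C.1).

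## 7 Halfspaces and Uniform Distribution

We now return to the original MIC, in which the competitor is an arbitrary tree.

### 7.1 Setup and Additional Notations

**Learning Setup:** A *noisy halfspace* is a distribution with uniform $x$ and $\eta(x)=\sigma(\sum_ia_ix_i)$, where $\sigma:\mathbb R\to[0,1]$ is non-decreasing. This covers halfspaces and logistic models. After negating and reordering variables, we may assume $a_1\ge\dots\ge a_n\ge0$.

**Additional Notations:** The *sorted tree* queries $x_{d+1}$ at every node of depth $d$. For such a node $v$, let $h(v)=\sum_{i\le d}a_ix_i$. Then $q(v)=\sigma_d(h(v))$, where $\sigma_d(h)=\mathbb E\,\sigma(h+\sum_{i>d}a_ix_i)$ is non-decreasing.

### 7.2 Main Result

**Theorem 7.1.** The following hold with absolute implied constants.

1. For every noisy halfspace and every $t\ge2$, TopDown has $\epsilon_t=O(1/\sqrt{\log t})$. Hence $m(t)=O(1/\sqrt{\log t})$.
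2. For every sufficiently large $t^*$, there is a majority function on which TopDown has $m(t^*)=\Omega(1/\sqrt{\log t^*})$.
3. For every $t^*$, there is a halfspace on which the MIC of BestFirst at $t^*$ is at least $\frac1{16}-\frac1{2t^*}$.

We prove part 1 here, and parts 2 and 3 in Appendix D. We first show that leaf selection is the only source of loss (Proposition 7.2). We then bound the number of nodes of large weighted gain (Lemma 7.3). Finally, we compare both TopDown and the optimal tree with a complete tree of suitable depth.

**Proposition 7.2.** For a noisy halfspace, the full tree is the sorted tree, up to renamings of variables that change no $p(v)$ or $q(v)$. Moreover, $PR(t)=OPT(t)$ for every $t$.

For halfspaces, the first assertion and the zero-error case of the second go back to Fiat and Pechyony (2004). The proof is an exchange argument and appears in Appendix D. From now on we identify the full tree with the sorted tree.

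We use the Littlewood–Offord inequality of Erdős (1945). If $a_{d+1}>0$ and $I$ is a half-open interval of length $a_{d+1}$, then
$$
\mathbb P\Big[\sum_{i\le d}a_ix_i\in I\Big]\le2^{-d}\binom d{\lfloor d/2\rfloor}\le\frac1{\sqrt{d+1}}. \tag{6}
$$
Levels with $a_{d+1}=0$ have no gain and no error reduction, so we ignore them. We also use the elementary inequality
$$\frac1{\sqrt{d+1}}\le\sqrt{\frac jL}\qquad\text{for }d=L-j,\quad 1\le j\le L. \tag{7}$$

**Lemma 7.3.** There is an absolute constant $c_0$ such that, for every integer $L\ge1$, at most $c_02^L/\sqrt L$ nodes have $W(v)>2^{-L}$.

*Proof.* Let $v$ have depth $d$. Let $q_0\le q_1$ be the means of its children and $q=(q_0+q_1)/2$. We may assume $0<q<1$. For entropy, $D$ is the Kullback–Leibler divergence, so $D(r,q)\le(r-q)^2/(q(1-q))$. Hence
$$
g(v)\le\frac{(q_1-q_0)^2}{4q}+\frac{(q_1-q_0)^2}{4(1-q)}
\le(\sqrt{q_1}-\sqrt{q_0})^2+(\sqrt{1-q_0}-\sqrt{1-q_1})^2.
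$$
The function $\psi=\sqrt{\sigma_{d+1}}-\sqrt{1-\sigma_{d+1}}$ is non-decreasing and takes values in $[-1,1]$. Therefore
$$
\sqrt{g(v)}\le\psi(h(v)+a_{d+1})-\psi(h(v))
=\int_{-1}^1\mathbf 1\big[\psi(h(v))\le z<\psi(h(v)+a_{d+1})\big]\,dz.
$$
For each $z$, the indicator confines $h(v)$ to a half-open interval of length $a_{d+1}$. By (6), the average of $\sqrt{g(v)}$ over depth $d$ is at most $2/\sqrt{d+1}$.

Since $g<1$, a node with $W(v)>2^{-L}$ has depth $d=L-j$ for some $j\ge1$, and it has $\sqrt{g(v)}>2^{-j/2}$. By Markov's inequality and (7), the number of such nodes is at most
$$\sum_{j=1}^L2^{L-j}\cdot2^{j/2}\cdot2\sqrt{j/L}.$$
So we may take $c_0=2\sum_{j\ge1}\sqrt j\,2^{-j/2}$. ∎

*Proof of Theorem 7.1, part 1.* We may assume $t\ge2c_0$. Let $L\ge1$ be the largest integer with $c_02^L/\sqrt L\le t$. Then $t<2c_02^L/\sqrt L$ and $L=\Omega(\log t)$. By Lemma 7.3, some $0\le k\le t$ has $\theta_k\le2^{-L}$. Let $R$ be the sorted tree cut at depth $\min(L,n)$.

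By Proposition 7.2, a pruning $S$ attains $OPT(t)$. At most $t$ leaves of $R$ are internal in $S$, and each has probability $2^{-L}$. Since $\delta_v\le1/2$, Lemma 5.4 gives
$$E(R)-OPT(t)\le t\,2^{-L-1}\le c_0/\sqrt L.$$

Next apply Lemma 5.4 to $T_k$ and $R$. Let $v$ be a leaf of $T_k$ that is internal in $R$, of depth $d=L-j$. Then $g(v)\le2^{-j}$, and the subtree of $R$ at $v$ has depth at most $j$. Lemma 5.2 and (5) give
$$\delta_v\le2j\sqrt{g(v)/8}\le j\,2^{-j/2}.$$

Moreover, $\delta_v=0$ unless both labels occur among the leaves of $R$ below $v$. A leaf $l$ of $R$ is labeled $1$ exactly when $h(l)$ lies in a fixed ray extending to $+\infty$. If both labels occur, then $h(v)$ is outside this ray and $h(v)+ja_{d+1}$ is inside it. By (6) and (7), the nodes of depth $d$ with this property have total probability at most $j^{3/2}/\sqrt L$. Thus
$$E(T_k)-E(R)\le\frac1{\sqrt L}\sum_{j\ge1}j^{5/2}2^{-j/2}=O(1/\sqrt L).$$
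Since $E(T_t)\le E(T_k)$, adding the two estimates bounds $\epsilon_t$. Averaging over the sizes bounds $m(t)$. ∎

## 8 Conclusion

We separated the loss of ID3 due to selecting leaves from its loss due to selecting variables. For monotone targets under product distributions, TopDown keeps the first loss small at all but a few scales. Entropy gives it the least worst-case overhead of any impurity function, up to a constant factor. For halfspaces under the uniform distribution the second loss vanishes, and we obtained the exact order of the worst-case MIC.

Several questions remain. Our analysis uses exact probabilities, and the number of examples needed to preserve its guarantees is open. We do not know which kinds of dependence between features Theorem 5.1 can tolerate. Finally, Theorem 5.1 bounds the MIC itself whenever $PR=OPT$, so it would be useful to characterize the targets with this property.

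# Supplementary Material

## A Proof of Proposition 4.2

Take uniform variables $x_0,x_1,x_2,z_1,\dots,z_k$ and a small $\lambda>0$. Let
$$
\eta=\begin{cases}\frac34(x_1\oplus x_2)+\lambda x_1,&x_0=0,\\[2pt] \frac34+\frac1{4k}\sum_iz_i,&x_0=1.\end{cases}
$$
The root of the full tree is $x_0$. On the side $x_0=0$ the tree queries $x_1$ and then $x_2$, and these three splits reduce the error by at least $1/8$. The gain of the first of them tends to $0$ with $\lambda$.

On the side $x_0=1$, the $2^k-1$ splits on the $z_i$ have positive gains independent of $\lambda$, and they do not reduce the error. For small $\lambda$, TopDown makes all of them first. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.2

View $S$ as a $\{0,1\}$-valued function. Then
$$E(S)=(1-\mathbb ES)\,q+(\mathbb ES)(1-q)-2\,\mathrm{Cov}(S,\eta)\ge C(q)-2\,\mathrm{Cov}(S,\eta).$$
So it suffices to prove $\mathrm{Cov}(S,\eta)\le\sum_up(u)c_{i(u)}$. We prove this for arbitrary leaf labels, by induction on $|S|$. A single leaf has covariance zero.

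Let the root query $x_i$, with subtrees $S_0,S_1$, and let $\bar\eta$ be the average of $\eta$ over $x_i$. Then
$$
\mathrm{Cov}(S,\eta)=\mathbb E\big[(S-\tfrac12)(\eta-\bar\eta)\big]+(1-p_i)\,\mathrm{Cov}(S_0,\bar\eta)+p_i\,\mathrm{Cov}(S_1,\bar\eta).
$$
By monotonicity, the sign of $\eta-\bar\eta$ is determined by $x_i$. Hence (2) gives $\mathbb E|\eta-\bar\eta|=2c_i$, and the first term is at most $c_i$. The function $\bar\eta$ is monotone and has the same $c_j$ as $\eta$ for $j\ne i$. The induction hypothesis bounds the other two terms. ∎

### B.2 Continuous Features

Suppose that the features are independent with continuous distribution functions, that $\eta$ is monotone, and that nodes compare a feature with a threshold. Then Theorem 5.1 and Proposition 6.3 hold unchanged. The resampling argument below is in the spirit of Duminil-Copin et al. (2019).

We may take $x$ uniform on $[0,1]^n$. The gain is continuous in the threshold and vanishes at the endpoints, so a best split exists. Let $c(i,\tau)$ be the absolute covariance between $y$ and $\mathbf 1[x_i>1-\tau]$. We claim that Lemma 5.2 holds with $c(i(u),\tau(u))$ in place of $c_{i(u)}$.

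Let the root of $S$ make the test $b=\mathbf 1[x_i>1-\tau]$. Obtain $x'$ from $x$ by mapping the interval that contains $x_i$, either $[0,1-\tau]$ or $(1-\tau,1]$, affinely and increasingly onto the unit interval. Then $x'$ is uniform and independent of $b$. Also $S(x)=S_b(x')$, where $S_b$ is the rescaled subtree, which has the same values $\tau(u)$. Therefore
$$
\mathrm{Cov}(S,\eta)=\mathbb E\big[(S(x)-\tfrac12)(\eta(x)-\eta(x'))\big]+(1-\tau)\,\mathrm{Cov}(S_0,\eta)+\tau\,\mathrm{Cov}(S_1,\eta).
$$
The sign of $\eta(x)-\eta(x')$ is determined by $b$, so the first term is at most $c(i,\tau)$ by (2). The claim follows by induction.

Each $c(i(u),\tau(u))$ belongs to a split that is available at the root and has branching probability $\tau(u)$. This is all that the proofs of Lemmas 5.3 and 6.2 use, so the remaining arguments apply as written.

## C Proofs for Section 6

### C.1 Proof of Lemma 6.2

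Let $e=C(q)$. If $0<z<1$ and $|z-q|\le e$, then $C(z)\le2e$, and regularity gives $w(z)\ge w(q)/4$. Hence
$$D(r,q)\ge\frac{w(q)}8\,|r-q|\,\min(|r-q|,e).$$
Put $\pi_i=\min(p_i,1-p_i)$. Keeping only the less likely child in (1), and using (2), we get $g\ge\frac{w(q)}8\min(c_i^2/\pi_i,\ c_ie)$. Thus
$$c_i\le\sqrt{\frac{8\pi_ig}{w(q)}}+\frac{8g}{e\,w(q)}.$$

Let $Z=8|S|g/w(q)$. Since $\pi_i\le2p_i(1-p_i)$, Lemma 5.2 and (4) give $\delta(S)\le2\sqrt Z+2Z/e$. If $Z\le e^2$, this is at most $4\sqrt Z$. Otherwise $\delta(S)\le e<\sqrt Z$. In both cases $\delta(S)^2\le16Z$. ∎

### C.2 Proof of Proposition 6.4

**Part 1: The distribution.** Let $s$ be a large integer, and put
$$\lambda=16\gamma q\le q/2,\qquad M=\Big\lceil\frac{Us}{2^{11}\gamma V}\Big\rceil-1.$$
The variables are $x_0$, the pairs $x_j,z_j$ for $1\le j\le s$, and $b_1,\dots,b_M$. Their distributions are given by
$$\mathbb P[x_0=0]=a,\quad \mathbb P[x_j=1]=1/s,\quad \mathbb P[z_j=1]=\lambda,\quad \mathbb P[b_j=1]=\beta.$$
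Here $(1-\beta)^M=1-\alpha$, so $\beta\ge\alpha/M$. The value of $a$ is chosen below. Define
$$
\eta=\begin{cases}
q,&x_0=0\text{ and no term }x_j\wedge z_j\text{ is satisfied},\\
1,&x_0=1\text{ and all }b_j=0,\\
3/4,&\text{otherwise}.
\end{cases}
$$
This function is non-increasing in the $b_j$ and non-decreasing in the other variables.

Let $A_k$ denote a node where $x_0=0$, exactly $s-k$ of $x_1,\dots,x_s$ are set to $0$, and nothing else is set. Its mean is
$$q_k=q+(\tfrac34-q)\big(1-(1-\lambda/s)^k\big)\in[q,q+\lambda].$$
Choose $a$ so that
$$aq_s+(1-a)\alpha/4=(1+2\gamma)\alpha.$$
The left side is the error of the tree that queries only $x_0$. Since $q\ge4\alpha$, there is a solution with $0<a<1/2$. Since $q\le q_s\le3q/2$, this solution satisfies
$$\alpha/2\le aq\le2\alpha. \tag{8}$$

**Part 2: A good pruning.** In this part, asymptotic notation refers to $s\to\infty$ with $G,\alpha,\gamma,q$ fixed. By (2) and the uniform continuity of $G$, the gain of a split tends to zero whenever its covariance does.

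At the root, $4\alpha\le a\le1/2$, and the split on $x_0$ has child means at most $1/4$ and at least $3/4$. Its gain is therefore $\Omega(1)$. All other variables have covariance $o(1)$. So the root queries $x_0$.

At $A_k$ with $k\ge1$, only variables of surviving terms have positive gain. A split on such an $x_j$ has child means $q_{k-1}$ and $q_{k-1}+\lambda(\frac34-q_{k-1})$. These lie in $[q,q+2\lambda]\subseteq[q,1/4]$, and their difference lies in $[\lambda/2,\lambda]$. On $[q,1/4]$ the function $w$ is bounded above and below by positive constants, so by (1) the gain is $\Theta(1/s)$. A split on $z_j$ has child means within $1/s$ of each other, so its gain is $O(1/s^2)$. Both estimates are uniform in $k$. Hence the full tree queries some surviving $x_j$.

At the child $x_j=1$, the variable $z_j$ has gain $\Omega(1)$, while all others have covariance $O(1/s)$. So $z_j$ is queried next.

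Let $S$ consist of the root, the path $A_s,\dots,A_1$, and these $s$ queries to the $z_j$. It is a pruning of size $t=2s+1$. Its leaves with $x_j=z_j=1$ have mean $3/4$ and total probability $a\lambda(1-(1-1/s)^s)\ge a\lambda/2$. Changing their prediction from $0$ to $1$ saves half of this probability. By (8),
$$E(S)\le(1+2\gamma)\alpha-a\lambda/4\le\alpha.$$

**Part 3: The run of TopDown.** The split at $A_s$ has covariance at most $\lambda/s$. For $r,r'\in[q,q+2\lambda]$ we have $D(r,r')\le|r-r'|V$. By (1), (2) and (8),
$$W(A_s)\le2a\lambda V/s\le64\gamma\alpha V/s.$$

Now let $v$ be a node where $x_0=1$, fewer than $M$ of the $b_j$ are set to $0$, and nothing else is set. Then $p(v)\ge1/4$ and $1-q(v)\le\alpha/4$. Only the remaining $b_j$ have positive gain. A split on one of them has a child of conditional probability $\beta$ on which $\eta\equiv3/4$. By symmetry of $G$,
$$D(\tfrac34,q(v))=\int_{1-q(v)}^{1/4}(\tfrac14-z)w(z)\,dz\ge U/8.$$
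By the choice of $M$, it follows that
$$W(v)\ge\frac{\alpha U}{32M}>\frac{64\gamma\alpha V}s\ge W(A_s).$$

So after the root, TopDown makes $M$ splits on the $b_j$. They do not change the error, because $\eta\ge3/4$ when $x_0=1$. Thus $E(T_{M+1})=(1+2\gamma)\alpha$, and $K_G(\alpha,\gamma)\ge(M+1)/(2s+1)$. Letting $s\to\infty$ gives the stated bound.

**Part 4: Removing the noise.** Fix $s$. Let $\xi$ and $\xi'$ be disjunctions of two disjoint sets of new variables. The variables in each set are identically distributed, with $\mathbb P[\xi=1]=3/4$ and $\mathbb P[\xi'=1]=4q/3$. Put
$$
y=\Big(x_0\wedge\bigwedge_j\bar b_j\Big)\vee\Big(\xi\wedge\Big(x_0\vee\xi'\vee\bigvee_j(x_j\wedge z_j)\Big)\Big).
$$
This target is monotone, and the joint distribution of $y$ and the old variables is unchanged. As the two sets grow, each new variable equals $1$ with probability tending to zero, so its gain tends to zero uniformly over all nodes. Every split in Parts 2 and 3 has a fixed positive gain. Hence, for large enough sets, neither $S$ nor $T_{M+1}$ changes. ∎

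**Remark C.1.** Take $G=H$. As in the proof of Theorem 6.1, we can fix $\alpha,\gamma,q$ with $U/(2^{12}\gamma V)>2$. For all large $s$ we then have $M+1\ge2t$. Hence $\tilde\epsilon_N\ge2\gamma\alpha$ for $t\le N\le2t$, and $\tilde m(2t)\ge\gamma\alpha$, with $t$ arbitrarily large.

## D Proofs for Section 7

### D.1 Proof of Proposition 7.2

For $j>1$, write $\eta_{bc}$ for the restriction of $\eta$ to $x_1=b$, $x_j=c$. Pointwise,
$$\eta_{00}\le\eta_{01}\le\eta_{10}\le\eta_{11}. \tag{9}$$
Under the uniform distribution, the gain at a given node is strictly increasing in the difference between the child means. This difference is larger for $x_1$ than for $x_j$ by $\mathbb E[\eta_{10}-\eta_{01}]\ge0$. So $x_1$ has maximal gain. In case of a tie, $\eta$ is symmetric in $x_1,x_j$, and we may exchange their names. Restrictions of noisy halfspaces are noisy halfspaces, so the first assertion follows by induction.

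For the second, we show by induction on size that every labeled tree $S$ can be replaced by a pruning of the sorted tree, without increasing its size or error. If $S$ is a leaf, there is nothing to prove. If its root is $x_1$, apply the induction hypothesis to both subtrees. So it suffices to move $x_1$ to the root.

Suppose that the root is $x_j$ with $j>1$. By the induction hypothesis, we may assume that each subtree is a leaf or starts with $x_1$. If both start with $x_1$, exchange the top two levels. This preserves the size and the computed function.

Otherwise, one subtree is a leaf. Let $S'$ be the other subtree, lying on the side $x_j=c$. Let $f_0,f_1$ be the functions that $S'$ computes when $x_1=0,1$. Let $S''$ be $S'$ with $x_1$ renamed $x_j$. Note that a classifier $f$ has error $\mathbb E\eta+\mathbb Ef-2\,\mathbb E[f\eta]$.

**Case 1: The leaf has label $0$.** Query $x_1$, put the leaf on the side $x_1=0$, and put $S''$ on the side $x_1=1$. This preserves the size and $\mathbb Ef$. The quantity $4\,\mathbb E[f\eta]$ changes from $\mathbb E[f_0\eta_{0c}+f_1\eta_{1c}]$ to $\mathbb E[f_0\eta_{10}+f_1\eta_{11}]$. By (9), it does not decrease.

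**Case 2: The leaf has label $1$.** Query $x_1$, put the leaf on the side $x_1=1$, and put $S''$ on the side $x_1=0$. Again the size and $\mathbb Ef$ are preserved. The quantity $4\,\mathbb E[(1-f)\eta]$ changes from $\mathbb E[(1-f_0)\eta_{0c}+(1-f_1)\eta_{1c}]$ to $\mathbb E[(1-f_0)\eta_{00}+(1-f_1)\eta_{01}]$. By (9), it does not increase.

In both cases the error does not increase. ∎

### D.2 Proof of Theorem 7.1, Part 2

Let the target be the majority of $n$ variables, where $n$ is large and odd. A node has *type* $(k,r)$ if it has $k$ free variables and the label is $1$ exactly when at least $r$ of them equal $1$. Its children have types $(k-1,r)$ and $(k-1,r-1)$. Its weighted gain is $2^{-n}\omega(k,r)$, where $\omega(k,r)=2^kg(v)$. By symmetry, $\omega(k,r)=\omega(k,k+1-r)$.

Call a node *wide* if $k\ge4$ and $2\le r\le k-1$. The root is wide, and so is every ancestor of a wide node.

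**Part 1: Wide nodes have $\omega\ge9/8$.** By symmetry, assume that $j=k-r$ satisfies $1\le j\le(k-1)/2$. Let $N_0,N_1$ count the assignments to the free variables with labels $0,1$, and put $J=\binom{k-1}j$. Then
$$N_1=J+2\sum_{i<j}\binom{k-1}i.$$
Given $y=b$, the mean of a free variable differs from $1/2$ by $J/(2N_b)$. The gain is the mutual information between that variable and $y$. So Pinsker's inequality gives
$$2\,\omega(k,r)\ge J^2\Big(\frac1{N_1}+\frac1{N_0}\Big).$$
The right side is at least $9/4$ in every case:

- If $k=4$, it equals $9(1/5+1/11)>9/4$.
- If $k\ge5$ and $j=1$, then $J^2/N_1=(k-1)^2/(k+1)\ge8/3$.
- If $j=2$, then $J\ge6$ and $N_1=J+2k\le8J/3$, so $J^2/N_1\ge9/4$.
- If $j\ge3$, then $N_1\le(2j+1)J$, so $J^2/N_1\ge\binom{2j}j/(2j+1)\ge20/7$.

**Part 2: TopDown splits the wide nodes first.** A non-wide child of a wide node has type $(3,2)$, or type $(k,k)$ or $(k,1)$ with $k\ge3$. Direct calculation gives $\omega(3,2)=6\ln3-8\ln2<1.05$.

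The function $u(N)=(N-1)\ln\frac N{N-1}$ is increasing and less than $1$, and $NH(1/N)=\ln N+u(N)$. So for $k\ge3$,
$$\omega(k,k)=\ln2+u(2^k)-u(2^{k-1})\le\ln2+1-u(4)<1.$$
As long as some wide node is unsplit, the current tree has a wide leaf. It follows that the first $t_n$ splits of TopDown are exactly the wide nodes, where $t_n$ is their number.

**Part 3: These trees are suboptimal.** The number of nodes of type $(4,3)$ is
$$M_n=\binom{n-4}{(n-5)/2}=\Theta(2^n/\sqrt n).$$
The tree that stops as soon as the majority is determined has $\binom{n+1}{(n+1)/2}$ leaves, and all wide nodes are internal in it. Hence $M_n\le t_n=O(M_n)$.

Let $t_n-M_n/2\le t\le t_n$. Then $T_t$ has split at least $M_n/2$ nodes of type $(4,3)$, and none of their children. Such a split has child means $1/8$ and $1/2$, so it does not reduce the error. Splitting its child of type $(3,2)$ would reduce the error by $2^{1-n}$. Undo $\lfloor M_n/4\rfloor$ of these splits, and split the $(3,2)$ children of equally many others. The size is unchanged, so
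$$\epsilon_t\ge\lfloor M_n/4\rfloor\,2^{1-n}=\Omega(1/\sqrt n).$$

Given a large $t^*$, choose the largest odd $n$ with $t_n\le t^*$. Then $t^*=\Theta(M_n)$ and $n=\Theta(\log t^*)$. The last bound holds for a constant fraction of the sizes $t\le t^*$, which proves the claim. ∎

### D.3 Proof of Theorem 7.1, Part 3

Let
$$
f(x)=\begin{cases}x_1\wedge x_2\wedge x_3,&x_0=0,\\ x_1\vee(x_2\wedge(x_3\vee(x_4\wedge\cdots))),&x_0=1,\end{cases}
$$
where the alternating formula uses $x_1,\dots,x_n$. Put $Z=\sum_{i=1}^n2^{-i}x_i$. The first formula is $\mathbf 1[Z\ge7/8]$. The second is a lexicographic comparison, so it equals $\mathbf 1[Z\ge\zeta]$ for some $\zeta$. Thus $f=\mathbf 1[Z+(7/8-\zeta)x_0\ge7/8]$ is a halfspace.

Fix $t^*$ and let $n\to\infty$. At the root, the difference between the child means tends to $13/24$ for $x_0$ and to $11/24$ for $x_1$. For the other variables it is at most that of $x_1$, by the argument in D.1. So the root queries $x_0$.

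The node $x_0=0$ has gain $H(1/8)-H(1/4)/2<0.1$. On the other side, each split has one pure child, and the means along the remaining path tend alternately to $2/3$ and $1/3$. The first $t^*$ gains along this path therefore tend to $H(1/3)/2>0.3$. For large $n$, BestFirst does not split the node $x_0=0$ during its first $t^*$ steps, and its error stays at least $1/16$.

For $t\ge4$, a tree can spend four nodes on $x_0$ and the conjunction, and $t-4$ nodes on the alternating formula. Its only impure leaf has probability $2^{3-t}$, so $OPT(t)\le2^{2-t}$. The MIC constants of BestFirst are nonnegative, so their sum is at least
$$\sum_{t=6}^{t^*}\Big(\frac1{16}-2^{2-t}\Big)\ge\frac{t^*-7}{16}.$$
Dividing by $t^*$ completes the proof. ∎
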